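# Sharp Thresholds for Stochastic Trust-Region Methods Whose Radius Depends on the Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how strongly the radius of a stochastic trust-region method may depend on the current random model. Consider the rule $\delta_k=\mu_k\|g_k\|^r$, where $g_k$ is the model gradient. Under the probabilistic assumptions of Wang and Yuan, the critical exponent is $1/3$ for non-convex problems, $1/2$ for convex problems and $1$ for strongly convex problems. Below it, the usual expected complexity bounds hold. Above the first two, the objective can tend to $+\infty$ with probability arbitrarily close to one, however the parameters are chosen. The bounds previously claimed for $r=1$ fail even on a quadratic. In the non-convex case we characterize all admissible radius functions between the constant and the linear one. We also give a computable sample-size rule for a radius that depends on the sample. For independent samples of bounded variance, its non-convex and convex thresholds are $2/3$ and $4/5$, and for $r\le 2/3$ it uses $O(\epsilon^{-4})$ samples in expectation.

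## 1 Introduction

This paper studies the problem
$$\min_{x\in\mathbb R^d} f(x), \tag{1.1}$$
where $f$ is smooth and bounded below, and its values and gradients are observed with random errors. The main example is the expected risk
$$f(x)=\mathbb E[F(x,\xi)]. \tag{1.2}$$

Stochastic trust-region methods choose their step lengths by testing trial steps. Bandeira, Scheinberg and Vicente [2] proved convergence when the model is accurate with a fixed probability and arbitrary otherwise. Cartis and Scheinberg [7] obtained complexity bounds for line search and cubic regularization with such models. Both works use exact function values. The method STORM [8] also allows random function estimates, and Blanchet et al. [5] bounded its expected iteration count by $O(\epsilon^{-2})$. Sampling costs are studied in [9, 12, 17], and [4] gives a recent account of the subject.

In STORM the radius is fixed before the model is drawn. In deterministic optimization it is often tied to the gradient, following Fan and Yuan [10]; see [16] for general conditions on such rules. Wang and Yuan [19] brought this idea to probabilistic models. They proposed the family $\delta_k=\mu_k^{r_1}\|g_k\|^{r_2}$ and stated three complexity bounds for its linear member, STRME. They left open which other rules are valid. They also left open how to compute a sample size, since the required accuracy depends on a radius that depends on the sample.

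The closest line-search results avoid part of this circularity. Paquette and Scheinberg [14] impose an extra variance bound that is fixed before the model is drawn. In [11] the errors in function values have a scale that does not depend on the step.

The difficulty can be seen from a rough calculation. Suppose a false model gradient is $v$ times too large. The trial step is then $v^r$ times too long, and the accuracy demanded of the function estimates is relaxed accordingly. If their errors have $q$ moments, the step can be accepted with probability about $v^{-q(1-r)}$. Undoing it can take $v^{2r}$ ordinary steps on a non-convex function and $v^r$ on a convex one. This suggests the thresholds $q/(q+2)$ and $q/(q+1)$. We prove that both are exact.

Our contributions are the following.

1. For non-convex problems we give a necessary and sufficient condition on $\psi$ for the rule $\delta_k=\mu_k\psi(\|g_k\|)$ to be valid. Either suitable parameters give convergence at the rate $O(\epsilon^{-2})$, or every choice of parameters diverges on some problem in two variables.
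2. We find the critical exponents for convex and strongly convex problems. The convex case needs a new Lyapunov function, built from the Lipschitz envelopes of $f$. We also show that the complexity theorems in the arXiv version of [19] do not hold as stated.
3. We give a computable sequential sample size that produces probabilistically accurate models for every $r<1$. We determine its non-convex and convex thresholds as well.

The table lists the valid exponents. The assumptions of [19] correspond to $q=1$.

| Objective | Expected iterations | Estimates with $q$ moments | $q=1$ | Sampling with bounded variance |
|---|---|---|---|---|
| non-convex | $O(\epsilon^{-2})$ | $r\le \frac q{q+2}$ | $r\le\frac13$ | $r\le\frac23$ |
| convex | $O(\epsilon^{-1})$ | $r<\frac q{q+1}$ | $r<\frac12$ | $r<\frac45$ |
| strongly convex | $O(\log\frac1\epsilon)$ | $r<1$ | $r<1$ | $r<1$ |

Section 2 sets up the framework. Section 3 treats the three classes of objectives, and Section 4 treats sampling. Section 5 concludes, and all proofs are in the Appendix.

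**Notations.** The norm is Euclidean. Throughout, $\nabla f$ is $L$-Lipschitz, $f^*=\inf f>-\infty$ and $\Delta=f(x_0)-f^*$. We write $\mathbb I$ for an indicator. The symbols $\mathbb P_k$ and $\mathbb E_k$ denote conditioning on everything before iteration $k$, while $\mathbb P_k'$ and $\mathbb E_k'$ also condition on the $k$-th model and trial step. Positive constants $c,C$ may change from line to line.

## 2 A general framework for model-dependent radii

**Definition 2.1.** A *radius function* is a nondecreasing $\psi:[0,\infty)\to[0,\infty)$ that is positive on $(0,\infty)$ and has $\psi(t)/t$ nonincreasing. It has *growth at most $r$* if, for some $A\ge1$,
$$\psi(t)\le A\,(t/s)^r\,\psi(s)\qquad\text{whenever }0<s\le\min\{t,1\}. \tag{2.1}$$

The following is the framework of [19] with a radius of product form.

**Algorithm 2.1.** Choose $x_0$, $\gamma>1$, $\eta_1\in(0,1)$, $\eta_2>0$, $\mu_{\max}>0$, and $\mu_0$ in the grid $\{\mu_{\max}\gamma^{-i}:i=0,1,\dots\}$. For $k=0,1,\dots$:

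1. Build a model $m_k(x_k+d)=f_k+g_k^Td+\frac12d^TB_kd$ with $\|B_k\|\le\kappa_B$.
2. Set $\delta_k=\mu_k\psi(\|g_k\|)$. The iteration is *eligible* if $g_k\ne0$ and $\|g_k\|\ge\eta_2\delta_k$. Otherwise it fails; go to step 5.
3. Find $d_k$ with $\|d_k\|\le\delta_k$ that decreases $m_k$ at least as much as the Cauchy point.
4. Obtain estimates $f_k^0,f_k^d$ of $f(x_k),f(x_k+d_k)$. The iteration succeeds if
$$\rho_k=\frac{f_k^0-f_k^d}{m_k(x_k)-m_k(x_k+d_k)}\ge\eta_1.$$
5. On success set $x_{k+1}=x_k+d_k$ and $\mu_{k+1}=\min\{\gamma\mu_k,\mu_{\max}\}$. On failure set $x_{k+1}=x_k$ and $\mu_{k+1}=\mu_k/\gamma$.

The choice $\psi\equiv1$ is STORM. The choice $\psi(t)=t$ with $\eta_2\mu_{\max}\le1$ is STRME, apart from its numerical safeguard against tiny $g_k$. If also $B_k=0$, it is an Armijo step search. A positive power of $\mu_k$ in the radius can be absorbed into the parameters.

### 2.1 Accuracy of the models and estimates

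Write
$$t_k=\|g_k\|,\qquad \phi_k=\|\nabla f(x_k)\|,\qquad e_k=\|g_k-\nabla f(x_k)\|,\qquad R_k=\eta_2\delta_k,$$
and let $Z_k=(f_k^0-f_k^d)-(f(x_k)-f(x_k+d_k))$ be the error in the estimated decrease.

**Assumption 1.** For some $q\ge1$, $\alpha\in(0,1)$ and $\kappa_{eg},\kappa_f>0$:

(i) $\mathbb P_k(e_k\le\kappa_{eg}\delta_k)\ge\alpha$;

(ii) $\mathbb E_k'|Z_k|^q\le(\kappa_f\delta_k^2)^q$ on eligible iterations.

**Remark 2.1.** Assumption 1 of [19] implies this assumption with $q=1$. Our counterexamples in Section 3 also meet its remaining requirements, for any prescribed constants. With probability at least $\alpha$, the model is the first-order Taylor polynomial and is $(\kappa_{ef},\kappa_{eg})$-fully linear. That is, its value and gradient errors on the trust region are at most $\kappa_{ef}\delta_k^2$ and $\kappa_{eg}\delta_k$. The estimate $f_k^0$ is exact, and $f_k^d$ is exact with conditional probability at least a prescribed $\beta<1$.

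**Definition 2.2.** A rule *diverges* on a class of functions if the following holds for all parameters of the algorithm, all constants in the assumptions, and every $\zeta>0$. There is an instance in the class, satisfying the assumptions, on which with probability at least $1-\zeta$
$$f(x_k)\to+\infty\qquad\text{and}\qquad\inf_k\|\nabla f(x_k)\|>0 .$$

### 2.2 The underlying stochastic process

Let $\theta>0$ satisfy
$$\theta\le\tfrac18\min\{\eta_1,1-\eta_1\},\qquad L+\kappa_B\le\theta\eta_2. \tag{2.2}$$
On an eligible iteration, call the model *wrong* if $e_k>\theta t_k$, and call the estimates *wrong* if $|Z_k|>\theta t_k\delta_k$. Let $H_k$ be the event that iteration $k$ is eligible and both are wrong.

**Lemma 2.1.** *Let (2.2) hold and let iteration $k$ be eligible.*

*(a) If neither the model nor the estimates are wrong, then the iteration succeeds, $\phi_k/2\le t_k\le2\phi_k$, and $\|d_k/\delta_k+\nabla f(x_k)/\phi_k\|\le2\sqrt\theta$.*

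*(b) If the iteration succeeds and $H_k$ does not occur, then $t_k\le2\phi_k/\eta_1$.*

For the rest of this section, assume (2.2), let $\psi$ have growth at most $r<1$, and let
$$\eta_2\mu_{\max}\psi(1)\le1. \tag{2.3}$$
Put $\chi_k(t)=\eta_2\mu_k\psi(t)$ and $\Gamma=(\gamma A)^{1/(1-r)}$. Then $R_k=\chi_k(t_k)$, and $\chi_k(ut)\le u\chi_k(t)$ for $u\ge1$. The next lemma extracts a scale that is known before the model is drawn.

**Lemma 2.2.** *The equation $\chi_k(s)=s$ has a least positive solution $s_k$, and $s_k\le1$. Iteration $k$ is eligible exactly when $t_k\ge s_k$. For $t\ge s_k$,*
$$s_k\le\chi_k(t)\le\min\{t,\ As_k(t/s_k)^r\}.$$
*Multiplying $\mu_k$ by $\gamma$ within the grid multiplies $s_k$ by a factor in $[\gamma,\Gamma]$.*

Call iteration $k$ *regular* if $e_k\le\theta\max\{t_k,s_k\}$ and, in case it is eligible, its estimates are not wrong. All our upper bounds follow from the condition
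$$\mathbb P_k(\text{iteration $k$ is regular})\ge1-\tau,\qquad \mathbb E_k\big[(R_k/s_k)^p\,\mathbb I_{H_k}\big]\le\tau . \tag{2.4}$$
The class of objectives determines how small $p$ may be.

**Definition 2.3.** Let $1<p\le2$ and $K=2/(p-1)$. A *gauge of order $p$* for $f$ is a $C^1$ function $P\ge0$ such that, for all $x,y$,
$$\|\nabla P(x)\|\le K\|\nabla f(x)\|^{p-1},\qquad \nabla P(x)^T\nabla f(x)\ge\|\nabla f(x)\|^p,$$
$$\|\nabla P(x)-\nabla P(y)\|\le K(L\|x-y\|)^{p-1}.$$

The function $f-f^*$ is a gauge of order $2$. In that case the potential below has the form used in [5, 8].

**Theorem 2.1.** *Let $P$ be a gauge of order $p$, and suppose $4K(\sqrt\theta+\theta^{p-1})\le1$. Put*
$$\Phi_k=\eta_2P(x_k)+\frac{s_k^p}{36\Gamma^2},\qquad G_k=(s_k+\phi_k)^{p-1}\chi_k(s_k+\phi_k)\ \ge s_k^p .$$
*With constants depending only on $p,\gamma,\Gamma,\eta_1$,*
$$\Phi_{k+1}-\Phi_k\le\begin{cases}-cG_k&\text{on regular iterations},\\ CG_k&\text{outside }H_k,\\ C(\phi_k^{p-1}R_k+R_k^p)&\text{on }H_k.\end{cases} \tag{2.5}$$
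*If (2.4) holds with $\tau$ small enough in terms of these constants, then $\mathbb E_k[\Phi_{k+1}-\Phi_k]\le-\frac c2G_k$.*

The next result plays the role of the renewal-reward bound in [5].

**Theorem 2.2.** *Suppose each iteration is regular with conditional probability at least $3/4$. Let $W_k\ge0$ be known before iteration $k$, with $\mathbb E_k[W_{k+1}-W_k]\le-c_0s_k^p$ for some $c_0>0$ and $p\in(0,2]$. Let $T$ be a stopping time and $\ell$ a positive nondecreasing function with*
$$\min\{s_0,\ s_k+\phi_k\}\ge\ell(W_k)\qquad\text{for }k<T.$$
*Then*
$$\mathbb E[T]\le\frac{27}{c_0}\int_0^{W_0}\ell(z)^{-p}\,dz .$$

## 3 Thresholds under probabilistic models and estimates

### 3.1 The basic estimate

**Lemma 3.1.** *Let Assumption 1, (2.2) and (2.3) hold, with $\kappa_{eg}\le\theta\eta_2$. Let $p>0$, and let $\psi$ have growth at most $r\le q/(q+p)$. Then (2.4) holds with*
$$\tau=1-\alpha+A^{p+q}\Big(\frac{\kappa_f}{\theta\eta_2}\Big)^q .$$

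The positive results of this section use Assumption 1 and the parameter conditions
$$\eta_2\ge C_0(L+\kappa_B+\kappa_{eg}+\kappa_f),\qquad \alpha\ge1-\frac1{C_0},\qquad \eta_2\mu_{\max}\psi(1)\le1. \tag{3.1}$$
Here $C_0$ is a sufficiently large constant depending only on $q,r,A,\gamma,\eta_1$.

### 3.2 The threshold for non-convex problems

Let $T_\epsilon=\inf\{k:\|\nabla f(x_k)\|\le\epsilon\}$.

**Theorem 3.1.** *Let $\psi$ be a radius function.*

*(a) If $\psi$ has growth at most $r=q/(q+2)$ and (3.1) holds, then $\nabla f(x_k)\to0$ almost surely, and*
$$\mathbb E[T_\epsilon]\le C\,\frac{\eta_2\Delta+s_0^2}{\epsilon^2}\qquad(0<\epsilon\le s_0),$$
*where $C$ depends only on $q,A,\gamma,\eta_1$.*

*(b) If $\psi$ does not have growth at most $q/(q+2)$, the rule diverges on the $L$-smooth functions on $\mathbb R^2$ that are bounded below.*

**Remark 3.1.** Capping the linear rule does not repair it: $\psi(t)=\min\{t,1\}$ falls under (b) for every $q$. For the Armijo step search, (b) shows that the extra variance condition of [14] cannot be replaced by any finite-order moment bound at the scale $\delta_k^2$.

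### 3.3 The threshold for convex problems

**Assumption 2.** The function $f$ is convex with a minimizer $x^*$, and $\|x-x^*\|\le D$ whenever $f(x)\le f(x_0)$.

The iterates may leave this level set. In this subsection and the next, $T_\epsilon=\inf\{k:f(x_k)-f^*\le\epsilon\}$.

A step of length $\delta$ can raise a convex function by order $L\delta^2$, but a steep rise is undone quickly. The following gauge discounts such rises.

**Lemma 3.2.** *Let $f$ be convex with a minimizer, let $1<p<2$, and put $f_u(x)=\inf_y\{f(y)+u\|x-y\|\}$. Then*
$$P(x)=(2-p)\int_0^\infty\big(f_u(x)-f^*\big)\,u^{p-3}\,du$$
*is a convex gauge of order $p$ that vanishes at the minimizers of $f$.*

The functions $f_u$ are the classical Pasch–Hausdorff envelopes [3].

**Theorem 3.2.** *Let $\psi$ be a radius function.*

*(a) If $\psi$ has growth at most $r$ for some $r<q/(q+1)$, then Assumption 2 and (3.1) imply $\mathbb E[T_\epsilon]=O(1/\epsilon)$.*

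*(b) If $\psi$ does not have growth at most $q/(q+1)$, the rule diverges on the $L$-smooth functions on $\mathbb R$ that satisfy Assumption 2.*

### 3.4 The threshold for strongly convex problems

**Theorem 3.3.** *Let $\psi(t)=t^r$.*

*(a) Let $0\le r<1$ and let $f$ be strongly convex with modulus $L_-$. Suppose (3.1) holds and*
$$1-\alpha+\kappa_f/\eta_2\le C_0^{-1}(L_-/\eta_2)^{(1+r)/2},$$
*which is achieved by taking $\eta_2$ large and then $\alpha$ close to one. Then $\mathbb E[T_\epsilon]=O(\log(1/\epsilon))$.*

*(b) Let $r=1$ and $\eta_2\mu_{\max}\le1$. For all values of the other parameters and constants, there is an instance satisfying Assumption 1, with $f$ a strongly convex quadratic on $\mathbb R$, on which the first $k$ with $f(x_k)<f(x_0)$ has infinite expectation.*

**Remark 3.2.** In (b), $\mathbb E[T_\epsilon]=\infty$ for both definitions of $T_\epsilon$ and all small $\epsilon$. This contradicts Theorems 3.2–3.4 of the arXiv version of [19]. The gap is in case (iii) of the proof of its Theorem 3.1. There the expected error on the event of inaccurate estimates is bounded by the probability of that event times $\kappa_f\delta_k^2$. The assumed moment bound does not give this, because all of the error may be concentrated on that event.

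## 4 Implementation by sample averaging

The counterexamples above use adversarial models. We now show that thresholds also arise from independent, identically distributed samples.

**Assumption 3.** The objective has the form (1.2), with $F$ jointly measurable, $F(\cdot,\xi)\in C^1$ and $\mathbb E\nabla F(x,\xi)=\nabla f(x)$. For some $\nu\ge2$ and $\sigma>0$,
$$\mathbb E\|\nabla F(x,\xi)-\nabla f(x)\|^\nu\le\sigma^\nu\qquad\text{for all }x.$$

### 4.1 A computable sample size

In this section $\psi(t)=t^r$ with $0\le r\le1$, and $\eta_2\mu_{\max}\le1$. For $r<1$ we have $s_k=(\eta_2\mu_k)^{1/(1-r)}$ and $R_k=s_k^{1-r}t_k^r$. For $r=1$ put $s_k=0$.

**Algorithm 4.1.** Fix $\lambda>0$, and run Algorithm 2.1 with the following models and estimates.

1. Draw fresh samples, and let $g^{(N)}$ be the average of the first $N$ sampled gradients at $x_k$. Let $N_k$ be the first $N\in\{1,2,4,\dots\}$ with
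$$N\max\{\eta_2\mu_k\|g^{(N)}\|^r,\ s_k\}^2\ge\lambda. \tag{4.1}$$
Set $g_k=g^{(N_k)}$.
2. If the iteration is eligible, compute $d_k$ and draw $N_k$ further samples. Average $F(x_k,\cdot)$ and $F(x_k+d_k,\cdot)$ over them to obtain $f_k^0$ and $f_k^d$.

Rule (4.1) enforces sequentially the condition $N_k\gtrsim\delta_k^{-2}$ proposed in [19]. The term $s_k$ only ends sampling on iterations that fail anyway. For $r=1$ the rule is a sequential form of the norm test [6]. Sequential sampling in trust regions appears in [18], and common samples for the two estimates are used in [9, 17, 19].

**Lemma 4.1.** *Under Assumption 3, for $0<r<1$,*
$$\mathbb P_k\big(e_k>\max\{R_k,s_k\}\big)\le C\sigma^2/\lambda,$$
*where $C$ depends only on $r$.*

Thus a large $\lambda$ gives Assumption 1(i), with any prescribed $\alpha$, for the radius $\max\{\delta_k,s_k/\eta_2\}$. This radius produces the same iterates as $\delta_k$.

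**Lemma 4.2.** *Let Assumption 3 and (2.2) hold, with $\lambda\ge\sigma^2/\theta^2$. Let $p\in(0,2]$ and $r\le2\nu/(2\nu+p)$. Then (2.4) holds with $\tau=C\sigma^2/(\theta^2\lambda)$, where $C$ depends only on $p$ and $\nu$.*

### 4.2 Thresholds for the sampled method

The event $H_k$ requires two independent sample averages to be wrong. Sampling therefore behaves like Assumption 1 with $q=2\nu$.

**Theorem 4.1.** *Run Algorithm 4.1 under Assumption 3 with $\eta_2\ge C_0(L+\kappa_B)$ and $\lambda\ge C_0\sigma^2$, where $C_0$ is large enough in terms of $\nu,r,\gamma,\eta_1$.*

*(a) If $r\le\nu/(\nu+1)$, the conclusions of Theorem 3.1(a) hold. For $\epsilon\le s_0$, the expected number of samples drawn before $\|\nabla f(x_k)\|\le\epsilon$ is at most*
$$C\Big(1+\frac{\lambda}{\epsilon^2}\Big)\frac{\eta_2\Delta+s_0^2}{\epsilon^2}.$$

*(b) If $r<2\nu/(2\nu+1)$ and Assumption 2 holds, then $\mathbb E[T_\epsilon]=O(1/\epsilon)$.*

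*(c) If $r<1$, $f$ is strongly convex with modulus $L_-$, and $\lambda\ge C_0\sigma^2\eta_2/L_-$, then $\mathbb E[T_\epsilon]=O(\log(1/\epsilon))$.*

With $\eta_2\asymp L$, $\lambda\asymp\sigma^2$ and $s_0^2\le L\Delta$, the leading term in (a) is $L\Delta\sigma^2/\epsilon^4$. This is the order of the lower bound for stochastic first-order methods under bounded variance [1].

**Theorem 4.2.** *Under Assumption 3, Algorithm 4.1 diverges on the class in Theorem 3.1(b) if $r>\nu/(\nu+1)$. It diverges on the class in Theorem 3.2(b) if $r>2\nu/(2\nu+1)$. In both examples, $\xi$ takes two values and each $F(\cdot,\xi)$ is $L$-smooth.*

## 5 Conclusion

A trust-region radius may follow the current random model, but only up to a definite power of the model gradient. That power is set by the tails of the errors and by the time needed to undo one long step. The linear rule is beyond the non-convex and convex thresholds for every finite moment order, including under independent sampling.

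Two boundary cases are not decided here. They are the critical exponent itself for convex problems, and $r=1$ for strongly convex problems under Algorithm 4.1. Our positive results also assume known upper bounds on the smoothness and noise constants.

## 6 Appendix

We omit the index $k$ when only one iteration is involved.

### A: Proofs for Section 2

**Proof of Lemma 2.1.** Eligibility and (2.2) give $(L+\kappa_B)\delta\le\theta t$. Let $\mathrm{pred}$ and $\mathrm{ared}$ be the decreases of the model and of $f$. Comparing $d$ with $-\delta g/t$ and using smoothness,
$$\mathrm{pred}\ge(1-\tfrac\theta2)t\delta\ge\tfrac34t\delta,\qquad -g^Td\ge(1-\theta)t\delta,\qquad|\mathrm{ared}-\mathrm{pred}|\le e\delta+\tfrac\theta2t\delta .$$

(a) These bounds give $|\rho-1|\le\frac{10}3\theta\le1-\eta_1$, so the iteration succeeds. The bounds on $t$ follow from $|t-\phi|\le\theta t$. Finally, $\|d/\delta+g/t\|^2\le2\theta$ and $\|g/t-\nabla f(x)/\phi\|\le2e/t\le2\theta$. Since $\theta\le1/16$, we have $\sqrt{2\theta}+2\theta\le2\sqrt\theta$.

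(b) If the model is not wrong, then $t\le2\phi$. If the estimates are not wrong, then
$$\phi\delta+\tfrac\theta2t\delta\ge\mathrm{ared}\ge\tfrac34\eta_1t\delta-\theta t\delta,$$
so $\phi\ge\eta_1t/2$. ∎

**Proof of Lemma 2.2.** The function $t/\psi(t)$ is continuous and nondecreasing on $(0,\infty)$. By (2.1), $s/\psi(s)\le As^{1-r}/\psi(1)\to0$ as $s\to0$. By (2.3), its value at $1$ is at least $\eta_2\mu$. This proves the first two claims. The bounds on $\chi$ follow from monotonicity and (2.1).

Let $s'\ge s$ be the solution for $\gamma\mu$. Then $s'=\gamma\chi(s')\ge\gamma s$. Also $\gamma\chi(\Gamma s)\le\gamma A\Gamma^rs=\Gamma s$, so $s'\le\Gamma s$. ∎

**Proof of Theorem 2.1.** A failed iteration decreases $\Phi$ by at least $(1-\gamma^{-1})s^p/(36\Gamma^2)$. On a successful iteration $s\le R\le t$. The Hölder bound on $\nabla P$ and $L\le\theta\eta_2$ then give
$$\Phi_{k+1}-\Phi_k\le R\,\nabla P(x)^T(d/\delta)+K\theta^{p-1}R^p+\frac{s^p}{36}\le C(\phi^{p-1}R+R^p). \tag{6.1}$$
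This proves the third case of (2.5).

Outside $H_k$, success implies $t\le2\phi/\eta_1$ by Lemma 2.1(b). Hence $R\le C\phi$ and $R\le C\chi(s+\phi)$, which gives the second case.

If a regular iteration is not eligible, then $\phi\le t+\theta s\le2s$. Thus $G\le9s^p$, and the failure decreases $\Phi$ by at least $cG$.

If a regular iteration is eligible, Lemma 2.1(a) applies. Since $R\le2\phi$, the middle expression of (6.1) is at most
$$-(1-2K\sqrt\theta-2K\theta^{p-1})\phi^{p-1}R+\frac{s^p}{36}\le-\frac12\phi^{p-1}R+\frac G{36}.$$
Here $s+\phi\le3\min\{\phi,t\}$, so $G\le9\phi^{p-1}R$. The change is therefore at most $-G/36$.

Finally, on $H_k$ we have $R\ge s$, so
$$\phi^{p-1}R+R^p\le2(R/s)^p\,s(s+\phi)^{p-1}\le2(R/s)^pG.$$
By (2.4), $\mathbb E_k[\Phi_{k+1}-\Phi_k]\le-c(1-\tau)G+C\tau G$. ∎

**Proof of Theorem 2.2.** Call iteration $k$ *low* if $\mu_k<\mu_0$ and $\phi_k>2s_k$. A regular low iteration is eligible and hence succeeds. So $Y_k=\max\{0,\log_\gamma(\mu_0/\mu_k)\}$ has conditional drift at most $-1/2$ on low iterations, and at most $1$ on the others.

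If $k<T$ is not low, then $s_k\ge\min\{s_0,(s_k+\phi_k)/3\}\ge\ell(W_k)/3$. The function $\Psi(w)=\int_0^w\ell(z)^{-p}dz$ is concave, so for $k<T$
$$\mathbb E_k[\Psi(W_{k+1})-\Psi(W_k)]\le-c_0s_k^p\,\ell(W_k)^{-p}\le-\frac{c_0}9\,\mathbb I\{k\text{ is not low}\}.$$
The nonnegative process $2Y_k+27\Psi(W_k)/c_0$ thus has drift at most $-1$ before $T$. Sum up to $\min\{T,n\}$, use $Y_0=0$, and let $n\to\infty$. ∎

### B: Proofs for Section 3

**Proof of Lemma 3.1.** By Lemma 2.2, $R\le\max\{t,s\}$. So $e\le\kappa_{eg}\delta$ implies $e\le\theta\max\{t,s\}$. On an eligible iteration, Markov's inequality gives
$$\mathbb P_k'(|Z|>\theta t\delta)\le\Big(\frac{\kappa_f}{\theta\eta_2}\Big)^q\Big(\frac Rt\Big)^q .$$
There $R/t\le1$, and
$$(R/s)^p(R/t)^q\le A^{p+q}(t/s)^{r(p+q)-q}\le A^{p+q}.$$
Both parts of (2.4) follow. ∎

In the positive proofs we first fix $p$, then $\theta$ as required in Theorem 2.1, then $\tau\le1/4$. By Lemma 3.1, a large $C_0$ in (3.1) then gives (2.2) and (2.4).

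**Proof of Theorem 3.1(a).** Take $p=2$ and $P=f-f^*$. Theorem 2.1, and Theorem 2.2 with $W_k=\Phi_k$ and $\ell\equiv\epsilon$, give the bound on $\mathbb E[T_\epsilon]$. Applying this bound from every iteration onward shows that $\liminf\phi_k=0$ almost surely.

Theorem 2.1 also gives $\mathbb E\sum_kG_k\le C\Phi_0$. By Lemma 2.1(b) and (2.4),
$$\eta_2\,\mathbb E_k\|x_{k+1}-x_k\|\le C\chi_k(s_k+\phi_k)+\tau s_k\le C\chi_k(s_k+\phi_k).$$
Hence $\sum_k\phi_k\|x_{k+1}-x_k\|<\infty$ almost surely. Each passage of $\phi_k$ from above $2\epsilon$ to below $\epsilon$ contributes at least $\epsilon^2/L$ to this sum. There are finitely many such passages for each $\epsilon>0$, so $\phi_k\to0$. ∎

**Proof of Lemma 3.2.** Let $\hat f$ be the convex conjugate of $f$. It is $1/L$-strongly convex. The conjugate of $f_u$ is $\hat f$ restricted to the ball of radius $u$. Hence $f_u$ is convex and $L$-smooth, and
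$$\nabla f_u(x)=\arg\max_{\|z\|\le u}\{z^Tx-\hat f(z)\}.$$
Put $\phi=\|\nabla f(x)\|$. Then $\|\nabla f_u(x)\|\le u$, and $\nabla f_u(x)=\nabla f(x)$ for $u\ge\phi$.

For $0<u<\phi$, the infimum defining $f_u(x)$ is attained at some $y\ne x$, and
$$\nabla f_u(x)=u\,\frac{x-y}{\|x-y\|}=\nabla f(y).$$
Monotonicity of $\nabla f$ gives $\nabla f_u(x)^T\nabla f(x)\ge u^2\ge0$.

The integral defining $P$ converges because $0\le f_u(x)-f^*\le\min\{f(x)-f^*,\,u\|x-x^*\|\}$. The same bound shows that $P$ vanishes at minimizers. For every $z\ge0$,
$$(2-p)\int_0^\infty\min\{u,z\}\,u^{p-3}du=\frac{z^{p-1}}{p-1}. \tag{6.2}$$
Since $\|\nabla f_u(x)\|\le\min\{u,\phi\}$, we may differentiate under the integral, and (6.2) gives the first gauge inequality. The second follows from
$$\nabla P(x)^T\nabla f(x)\ge(2-p)\,\phi^2\int_\phi^\infty u^{p-3}du=\phi^p\qquad(\phi>0).$$
The third follows from (6.2) and $\|\nabla f_u(x)-\nabla f_u(x')\|\le2\min\{u,L\|x-x'\|\}$. ∎

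**Proof of Theorem 3.2(a).** Choose $p\in(1,2)$ with $r\le q/(q+p)$, and use the gauge of Lemma 3.2. By Theorem 2.1, $\Phi_k$ has drift at most $-cs_k^p$. We may assume $0<\epsilon<\min\{1,\Delta\}$. The constants below may depend on the instance, but not on $\epsilon$.

Let $h=f(x)-f^*$. If $h>\Delta$, the point $x^*+(\Delta/h)(x-x^*)$ lies in the initial level set, so $\|x-x^*\|\le Dh/\Delta$. Together with $h\le\|\nabla f(x)\|\,\|x-x^*\|$, this gives
$$\|\nabla f(x)\|\ge\min\{h,\Delta\}/D\qquad\text{for all }x.$$
In particular, $\phi_k\ge\epsilon/D$ for $k<T_\epsilon$.

If $\phi_k<\Delta/D$, then $x_k$ lies in the initial level set. Convexity of $P$ then gives $P(x_k)\le KD\phi_k^{p-1}$. Since $s_k\le1$, we get $\Phi_k\le C(s_k+\phi_k)^{p-1}$ in this case. Theorem 2.2 therefore applies with
$$\ell(z)=c\min\big\{1,\ \max\{z^{1/(p-1)},\epsilon\}\big\},$$
and $\int_0^{\Phi_0}\ell(z)^{-p}dz=O(1/\epsilon)$. ∎

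**Proof of Theorem 3.3(a).** Take $\Phi_k$ and $G_k$ from Theorem 2.1 with the gauge $f-f^*$ of order $2$. The pathwise bounds (2.5) do not use (2.4). We have $G=s^{1-r}(s+\phi)^{1+r}$, and smoothness and strong convexity give
$$c(s+\phi)^2\le\Phi_k\le C(\eta_2/L_-)(s+\phi)^2 .$$

Put $W_k=\Phi_k^{(1-r)/2}$. By concavity,
$$W_{k+1}-W_k\le\tfrac{1-r}2\,\Phi_k^{-(1+r)/2}(\Phi_{k+1}-\Phi_k).$$
This is at most $-c(L_-/\eta_2)^{(1+r)/2}s^{1-r}$ on regular iterations, and at most $Cs^{1-r}$ outside $H_k$. On $H_k$, (2.5) gives $\sqrt{\Phi_{k+1}}\le\sqrt{\Phi_k}+CR$, so $W_{k+1}-W_k\le CR^{1-r}$.

Because $q\ge1$, we have $r\le q/(q+1-r)$. Lemma 3.1 therefore gives (2.4) with $p=1-r$, and
$$\mathbb E_k[W_{k+1}-W_k]\le-\big(c(L_-/\eta_2)^{(1+r)/2}-C\tau\big)s_k^{1-r}.$$
The coefficient in parentheses is positive for large $C_0$. Before $T_\epsilon$ we have $\Phi_k\ge\eta_2\epsilon$. Apply Theorem 2.2 with $\ell(z)=c\min\{1,\max\{z^{1/(1-r)},\sqrt\epsilon\}\}$, where $c$ may now depend on the instance. The integral is $O(\log(1/\epsilon))$. ∎

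**Proof of Theorems 3.1(b) and 3.2(b).** Let $j=2$ in the non-convex case and $j=1$ in the convex case. Put $L_0=\frac12\min\{L,\eta_2,\kappa_{ef},\kappa_{eg}\}$. Constants may depend on $\psi$ and on all prescribed parameters.

*Choice of scales.* By hypothesis, there are $0<a\le\min\{t,1\}$ for which
$$Q=\frac{\psi(t)}{\psi(a)}\Big(\frac at\Big)^{q/(q+j)}$$
is as large as we wish. Let $\bar\mu$ be the largest grid value with $\eta_2\bar\mu\psi(a)\le a$, and put $\delta=\bar\mu\psi(t)$. Then $\eta_2\delta\le t$. Since $a/\psi(a)\le1/\psi(1)$, we have $\bar\mu\ge ca/\psi(a)$, and hence
$$\delta^j(\delta/t)^q\ge c\,a^jQ^{q+j}. \tag{6.3}$$

*The function.* We first use a function that is not bounded below. Start at the origin, and let
$$\tilde f(v)=av\quad(j=1),\qquad \tilde f(u,v)=\frac{L_0\delta^2}{2\pi}\Big(\frac v\delta-\frac1{2\pi}\sin\frac{2\pi v}\delta\Big)-au\quad(j=2).$$
Both functions are $L_0$-smooth and have bounded gradients. For $j=2$, the gradient is $(-a,0)$ on the lines $v\in\delta\mathbb Z$. In both cases, increasing $v$ by $\delta$ raises $\tilde f$ by an amount $J$ with
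$$c\,a^{2-j}\delta^j\le J\le t\delta .$$

*Models and estimates.* Take $B_k=0$, so that $d_k=-\delta_kg_k/t_k$. All information is exact, with one exception. When $\mu_k=\bar\mu$, with probability $1-\alpha$ the model gradient is $-t$ times the unit vector in the $v$ direction. The trial step then increases $v$ by $\delta$. In that event, lower $f_k^d$ by $2t\delta$ with probability
$$\varpi=\min\Big\{1-\beta,\ \Big(\frac{\kappa_f\delta}{2t}\Big)^q\Big\}\ge c\,(\delta/t)^q .$$
Assumption 1 and the conditions of Remark 2.1 hold. The false step is accepted exactly when the estimate is lowered. For $j=2$, the iterates stay on the lines $v\in\delta\mathbb Z$.

*The drift.* An exact model has $t_k=a$, and its iteration succeeds exactly when $\mu_k\le\bar\mu$. It then lowers $\tilde f$ by at most $a^2/\eta_2$. After finitely many iterations, at least one of any two consecutive iterations has $\mu_k=\bar\mu$. By the strong law and (6.3), almost surely
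$$\liminf_k\frac{\tilde f(x_k)}k\ge\frac{1-\alpha}2\,\varpi J-\frac{a^2}{\eta_2}\ge a^2\Big(cQ^{q+j}-\frac1{\eta_2}\Big).$$
This is positive for large $Q$.

*Truncation.* The trial steps have bounded length, and $\tilde f(x_k)\to\infty$ almost surely. So there is $\Lambda$ such that, with probability at least $1-\zeta$, all iterates and all their possible trial points lie in $\{\tilde f>-\Lambda\}$. We change the function only outside this set.

For $j=1$, add $\frac{L_0}2\min\{v+\Lambda/a,0\}^2$. The result is convex and has bounded level sets.

For $j=2$, let $f=\Omega\circ\tilde f$. Here $\Omega\in C^2$ is the identity on $[-\Lambda,\infty)$, is constant near $-\infty$, and satisfies $0\le\Omega''\le L_0/\sup\|\nabla\tilde f\|^2$. Then $f$ is $2L_0$-smooth and bounded below.

Use exact information from the first time a possible trial point lies outside $\{\tilde f>-\Lambda\}$. The assumptions then hold on every path. With probability at least $1-\zeta$, the run coincides with the run on $\tilde f$, on which $\phi_k=a$ for all $k$. ∎

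**Proof of Theorem 3.3(b).** Let $f(x)=L_0x^2/2$ with $L_0=\min\{L,\kappa_{ef},\kappa_{eg},1/(2\mu_{\max})\}$. Take $x_0=1/L_0$ and $B_k=0$. Let $X\ge x_0$ be a finite random variable with $\mathbb E\log X=\infty$.

At iteration $0$, with probability $1-\alpha$, report $g_0=-X/\mu_0$. Then $d_0=\delta_0=X$, the predicted decrease is $X^2/\mu_0$, and the step raises $f$ by at most $2L_0X^2$. Put $\kappa=2L_0+1/\mu_0$. Lower $f_0^d$ by $\kappa X^2$ with probability $\min\{1-\beta,(\kappa_f/\kappa)^q\}$, independently of $X$. All other information is exact.

The assumptions hold, and $x_1=x_0+X$ on an event of positive probability that is independent of $X$. Each later iteration multiplies $x_k$ by $1$ or by $1-\mu_kL_0\ge1/2$. Returning below $x_0$ thus takes at least $\log_2(X/x_0)$ iterations, and this has infinite mean. Until then $|g_k|\ge1$, so the safeguard of [19] is never triggered. ∎

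### C: Related inequalities and proofs for Section 4

Let $S_n$ be the partial sums of independent copies of a centered Euclidean random vector $U$ with $\mathbb E\|U\|^\nu\le\sigma^\nu$. Put $S_N^*=\max_{n\le N}\|S_n\|$. The Marcinkiewicz–Zygmund and Doob inequalities give, with $C_\nu\ge1$ independent of the dimension,
$$\mathbb E(S_N^*)^\nu\le C_\nu N^{\nu/2}\sigma^\nu. \tag{6.4}$$
The Hoffmann-Jørgensen inequality [13, Proposition 6.7] gives, for $y>0$,
$$\mathbb P(S_N^*>4y)\le\mathbb P(S_N^*>y)^2+N\,\mathbb P(\|U\|>y). \tag{6.5}$$
Below, $U$ is the gradient noise at $x_k$, and sums over $N$ run over powers of two.

**Proof of Lemma 4.1.** Put $\bar\phi=\max\{\phi,s\}$, $R_*=s^{1-r}\bar\phi^r\le\bar\phi$ and $N_*=\lambda/(4R_*^2)$. Note that $\max\{R,s\}=s^{1-r}\max\{t,s\}^r$.

If $e\le R_*/2$, then $\max\{t,s\}\ge\bar\phi/2$, so $\max\{R,s\}\ge R_*/2\ge e$. By Chebyshev's inequality, the probability that some average with $N\ge N_*$ has error above $R_*/2$ is at most
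$$\sum_{N\ge N_*}\frac{4\sigma^2}{NR_*^2}\le\frac{32\sigma^2}\lambda .$$

Stopping at $N<N_*$ forces $t\ge2\bar\phi(N_*/N)^{1/(2r)}$. The error is then at least $R_*(N_*/N)^{1/(2r)}$, which has probability at most $(4\sigma^2/\lambda)(N/N_*)^{1/r-1}$. Since $r<1$, these bounds sum to at most $C\sigma^2/\lambda$. ∎

**Proof of Lemma 4.2.** Put
$$\bar r=\frac{2\nu}{2\nu+p}\ge\frac23,\qquad\omega=C_\nu\Big(\frac{4\sigma}{\theta\sqrt\lambda}\Big)^\nu\le\frac{C\sigma^2}{\theta^2\lambda}\le C.$$
Sampling stops no later than the first power of two that is at least $\lambda/s^2$. For the possible values of $N$, define
$$w_N=\max\Big\{1,\frac\lambda{Ns^2}\Big\},\qquad z_N=s\,w_N^{1/(2\bar r)},\qquad y_N=\frac{\theta Nz_N}4 .$$
These numbers satisfy
$$\sum_Nw_N^{-p/4}\le C,\qquad\Big(\frac{Nz_N^2}\lambda\Big)^{\nu/2}\ge w_N^{p/4},\qquad y_{2N}\ge2^{1/4}y_N. \tag{6.6}$$
The second bound uses $Ns^2w_N\ge\lambda$, and the third uses $w_{2N}\ge w_N/2$.

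Since $r\le\bar r$, stopping at $N$ implies $\max\{t,s\}\ge z_N$. By (6.4) and (6.6),
$$\mathbb P_k(S_N^*>y_N)\le\omega\,w_N^{-p/4}. \tag{6.7}$$
A union bound gives $\mathbb P_k(e>\theta\max\{t,s\})\le C\omega$.

The error of one sampled function difference is $-\int_0^1(\nabla F-\nabla f)(x+ud)^Td\,du$. By Minkowski's inequality, its $L^\nu$ norm is at most $\sigma\delta$. So on an eligible iteration with $N_k=N$, (6.4) gives
$$\mathbb P_k'(|Z|>\theta t\delta)\le\omega\Big(\frac\lambda{Nt^2}\Big)^{\nu/2}\le\omega .$$
This proves the first part of (2.4).

On the same event, $t\ge z_N$ and $R/s\le(t/s)^{\bar r}$. Since $p\bar r<\nu$, the product $(t/s)^{p\bar r}t^{-\nu}$ decreases in $t$. Hence
$$(R/s)^p\,\mathbb P_k'(|Z|>\theta t\delta)\le\omega\,w_N^{p/2}w_N^{-p/4}=\omega\,w_N^{p/4}.$$
A wrong model requires $S_N^*>4y_N$. By (6.5) and (6.7),
$$\mathbb E_k[(R/s)^p\mathbb I_{H_k}]\le\omega\sum_N\Big(\omega^2w_N^{-p/4}+Nw_N^{p/4}\,\mathbb P_k(\|U\|>y_N)\Big).$$
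By (6.6), $Nw_N^{p/4}\le(N^2z_N^2/\lambda)^{\nu/2}\le\omega(y_N/\sigma)^\nu$. The geometric growth of $y_N$ gives $\sum_Ny_N^\nu\,\mathbb I\{y_N<\|U\|\}\le4\|U\|^\nu$. The expectation is therefore at most $C\omega^3+4\omega^2\le C\omega$. ∎

**Proof of Theorem 4.1.** The positive proofs in Appendix B use Assumption 1 only through (2.4). Lemma 4.2 supplies (2.4) with $p=2$ in (a), with some $p\in(1,2)$ in (b), and with $p=1-r$ in (c). The conditions on $\lambda$ make $\tau$ small enough in each case.

It remains to count the samples in (a). Put $V_k=\max\{1,\epsilon/(2s_k)\}^2$, so that $V_0=1$, and let $k<T_\epsilon$.

If $s_k\le\epsilon/(2\Gamma)$, a regular iteration succeeds and gives $\gamma s_k\le s_{k+1}\le\epsilon/2$. Thus $\mathbb E_kV_{k+1}\le(\gamma^{-2}+\tau\Gamma^2)V_k$. Otherwise $V_{k+1}\le\Gamma^4\le4\Gamma^6s_k^2/\epsilon^2$. For small $\tau$, both cases give
$$\mathbb E_kV_{k+1}\le(1-c)V_k+Cs_k^2/\epsilon^2 .$$
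Summing, and using $\mathbb E\sum_ks_k^2\le C\Phi_0$, we obtain $\mathbb E\sum_{k<T_\epsilon}V_k\le C\Phi_0/\epsilon^2$. Iteration $k$ draws at most $2N_k\le2+4\lambda/s_k^2\le(2+16\lambda/\epsilon^2)V_k$ samples. ∎

**Proof of Theorem 4.2.** Let $j=2$ or $j=1$ as before, so that the hypothesis reads $2\nu(1-r)<jr$. Fix $\varsigma>0$ with
$$2(\nu+\varsigma)(1-r+\varsigma)<jr. \tag{6.8}$$
Put $\theta=\frac18\min\{\eta_1,1-\eta_1\}$, $L_0=\min\{L/2,\theta\eta_2\}$ and $B_k=0$. All estimates below hold for sufficiently small $a>0$. Define $\mu_*$, $M$, $\varpi$ and $b$ by
$$\eta_2\mu_*=a^{1-r+\varsigma},\qquad \mu_*(M/2)^r=\max\{4\pi,\sqrt\lambda/\eta_2\},\qquad\varpi=M^{-\nu-\varsigma},\qquad b=\frac{M\varpi}{1-\varpi}.$$
As $a\to0$, $M$ grows like a positive power of $1/a$, and $b\to0$. By (6.8), $\varpi^2/a^j\to\infty$.

Let $\xi=-M$ with probability $\varpi$, and $\xi=b$ otherwise. Then $\mathbb E\xi=0$, $\mathbb E|\xi|^\nu\le\sigma^\nu$ and $\mathbb E\xi^2\le2M^{-\varsigma}$. Take $F=\tilde f+\xi v$, where
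$$\tilde f(v)=av\quad(j=1),\qquad\tilde f(u,v)=L_0(v/2+\sin v)-au\quad(j=2).$$
In both cases $\|\nabla\tilde f\|\ge a$ everywhere. The second example works like a noise-driven ratchet [15]. Write $\bar\xi_N$ for the average of the first $N$ gradient samples of $\xi$ in an iteration.

*Step 1: $\mu_k>\mu_*$ on at least a third of the iterations.* Suppose $\mu_k\le\mu_*$, so that $s\le a/2$. By Chebyshev's inequality, except with probability $CM^{-\varsigma}\log(1/a)$, every power of two $N$ satisfies
$$|\bar\xi_N|\le\theta\max\{a/2,\sqrt{\lambda/N}\}.$$
At stopping, $\sqrt{\lambda/N_k}\le\max\{t,s\}$, so $e\le\theta\max\{t,a/2\}$. Since $\phi\ge a$, this forces $t\ge a/2$. The iteration is then eligible and its model is not wrong. Its estimates are wrong with probability at most $\mathbb E\xi^2/(\theta^2\lambda)$. By Lemma 2.1(a), the iteration succeeds with probability at least $3/4$.

The process $\log_\gamma\mu_k$ is bounded above and has bounded increments. Its drift is at least $1/2$ when $\mu_k\le\mu_*$, and at least $-1$ otherwise. By the martingale strong law, the iterations with $\mu_k>\mu_*$ have lower density at least $1/3$ almost surely.

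*Step 2: long steps in the direction of increasing $v$.* Suppose $\mu_k>\mu_*$. With probability $\varpi^2$, the first gradient sample and the first test sample both equal $-M$. Then $t\ge M/2$, sampling stops at $N_k=1$, and the iteration is eligible.

The test uses the $L_0$-smooth function $F(\cdot,-M)$, whose gradient at $x_k$ is $g_k$. Hence $|\rho-1|\le L_0\delta/(2t)\le\theta$, and the step is accepted. It increases $v$ by at least $\delta/2\ge2\pi$. By Step 1 and the martingale strong law, such steps have lower density at least $\varpi^2/3$.

*Step 3: the non-convex case.* Every accepted step equals $-hg_k$ for some $0<h\le1/\eta_2$. So $u$ increases by at most $a/\eta_2$ per iteration.

Let $v'$ be an odd multiple of $\pi$, so that $\partial_v\tilde f=-L_0/2\le-b$ there. For $v\ge v'$, the second component of $g_k$ is at most $\partial_v\tilde f+b\le L_0(v-v')$. Since $L_0\le\eta_2$, no step crosses $v'$ downward. Each step from Step 2 passes a new such barrier. Therefore, almost surely,
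$$\liminf_k\frac{\tilde f(x_k)}k\ge\frac{\pi L_0\varpi^2}3-\frac{a^2}{\eta_2}>0 .$$

*Step 4: the convex case.* An accepted step to the left has $g_k=t>0$ and length at most $t/\eta_2\le(a+b)/\eta_2\le1/\eta_2$. If $t>2a$, then $\bar\xi_{N_k}>t/2$. Eligibility and (4.1) also give $N_kt^2\ge\lambda$. Hence
$$\bar\xi_{N_k}>\max\{a,\tfrac12\sqrt{\lambda/N_k}\}.$$

Let $\hat\varpi_N$ be the fraction of the first $N$ samples equal to $-M$. Then $\bar\xi_N=M(\varpi-\hat\varpi_N)/(1-\varpi)$. The binomial lower-tail bound $\mathbb P(\hat\varpi_N<\varpi-y)\le e^{-Ny^2/(2\varpi)}$ gives
$$\mathbb P(\bar\xi_N>z)\le\exp(-M^\varsigma Nz^2/8).$$
Summing over $N$, a leftward step with $t>2a$ has probability at most $C\log(1/a)e^{-cM^\varsigma}\le a$.

The leftward displacement per iteration is thus bounded, with conditional mean at most $3a/\eta_2$. Almost surely,
$$\liminf_k\frac{v_k}k\ge\frac{2\pi\varpi^2}3-\frac{3a}{\eta_2}>0 .$$

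In both cases $\tilde f(x_k)\to\infty$ almost surely, and the trial steps have bounded length. Truncate $\tilde f$ to $f$ as in Appendix B, and take $F=f+\xi v$. With probability at least $1-\zeta$, the run is unchanged. ∎
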